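# Algebraic Neural Networks: Lossless Realizations and Extension of Stable Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which algebraic filters are stable, and when stability on one signal model carries over to all others. For any algebra, commutative or not, the best stability constant of a filter on finitely many finite dimensional models equals the infimum of the energy stored by lossless systems that realize it. Damping these systems gives implementations that keep this constant under arbitrary perturbations of the shift operators, with no second order remainder and no dependence on the dimension. Our main result is an extension theorem for commutative algebras. Every real operator Lipschitz function on an arbitrary subset of $\mathbb R^m$ extends to an operator Lipschitz function on $\mathbb R^m$, and its constant grows by a factor of at most 24 for every $m$. The optimal tradeoff between stability and discriminability is therefore given, within this factor, by a semidefinite program. The extension theorem fails for non commutative algebras: with two generators and signals of dimension $N$, the loss can be at least of order $\log N$.

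**Index Terms.** Algebraic neural networks, algebraic signal processing, stability, operator Lipschitz functions, Lipschitz extension, lossless systems, non commutative algebras.

## I. Introduction

Stability to deformations is one of the standard explanations for the success of convolutional architectures, both on Euclidean domains [2] and on graphs [3]. Parada-Mayorga and Ribeiro [1] brought these analyses together by introducing algebraic neural networks (AlgNNs). Their thesis is that stability is universal, in the sense that it is decided in the algebra of filters and not in the space where signals live.

They support this thesis with sufficient conditions for commutative algebras. Their bounds have a second order remainder and a commutation factor, which is estimated by a multiple of $\sqrt N$ in dimension $N$. They ask how the theory changes for non commutative and non polynomial algebras. Sufficient conditions in the non commutative case were later given in [4], [5].

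Sufficient conditions leave the thesis itself open. A filter could be stable on one graph because of the position of that graph's eigenvalues, while every frequency response that produces it is far less stable on other graphs. Excluding this is an extension problem. The responses that are stable uniformly in the dimension are the *operator Lipschitz* functions [6], [7], [8], and the question is whether such a function on a set of frequencies extends to all frequencies. McShane's formula [9] solves the problem for ordinary Lipschitz functions. It does not work here because it creates corners, and operator Lipschitz functions on the line are differentiable everywhere [10]. We are not aware of an earlier extension theorem for general sets.

The contributions of this paper are:

**(C1)** An exact description of stable filters for every algebra, in terms of lossless systems (Theorem 1).

**(C2)** Implementations with the optimal constant under perturbations that need not preserve the relations of the algebra (Theorem 2).

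**(C3)** An extension theorem for commutative algebras, with a constant independent of the set of frequencies and of the number of generators (Theorem 3).

**(C4)** A proof that no such theorem holds for non commutative algebras (Theorem 4).

They lead to two insights:

**(I1)** Lossless structures are classically used to obtain low sensitivity [11]. For perturbations of the shift operators, they account for all stable filters.

**(I2)** For commutative algebras, stability is universal in a strong sense: a filter that is stable on one model is the restriction of a filter that is stable on all models. This property can be lost without commutativity.

Several tools come from earlier work. The duality step in Theorem 1 is a version of the Schur multiplier criterion for operator Lipschitz functions [6], [10] and of the dual adversary bound in quantum query complexity [12]. Passing from the dual solution to a system is a lurking isometry argument. Its closest precedents are the realizations of matrix monotone functions in [13] and the quantum algorithms of [14]. The nested subspaces in the proof of Theorem 2 follow [15]. The damping rule in the proof of Theorem 3 is the curve that Biane used to describe free convolution with a semicircle law [16]. Theorem 4 adapts the Hilbert matr. example behind classical commutator counterexamples [17]. The central new steps are the identity (13) and the averaging estimate (16).

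## II. Algebraic Filters and Neural Networks

Consider an algebra with self-adjoint generators $g_1,\dots,g_m$. A representation $\rho$ that preserves adjoints is determined by its shift operators $S_i=\rho(g_i)$. We therefore work directly with the shifts. Norms of operators are operator norms, and inner products are linear in the first argument.

**Definition 1 (Models and Filters).** A *model* is a tuple $S=(S_1,\dots,S_m)$ of Hermitian operators on a finite dimensional complex Hilbert space $\mathcal M$. For a family $\Omega$ of models, $[\Omega]$ denotes all models unitarily equivalent to finite direct sums of members of $\Omega$, with repetitions allowed. A *filter* on $\Omega$ assigns to each $S\in[\Omega]$ a Hermitian operator $f(S)$ on the same space, so that
$$f(S\oplus S')=f(S)\oplus f(S'),\qquad f(U^*SU)=U^*f(S)U$$
for all unitaries $U$.

By the double commutant theorem, $f(S)$ belongs to the unital algebra generated by $S$. Shifts and filters that are not Hermitian are covered by splitting them into real and imaginary parts. Commuting normal shifts then become commuting Hermitian shifts.

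**Example 1 (Commutative Models).** A set $F\subset\mathbb R^m$ is a family of one dimensional models, and $[F]$ consists of the commuting tuples with joint spectrum in $F$. A filter on $F$ is a frequency response $f:F\to\mathbb R$. This covers graph filters, circular convolutions, and convolutions on finite abelian groups.

**Example 2 (Non Commutative Models).** A self-adjoint polynomial in non commuting variables is a filter on every family. This covers multigraph and group filters. Filters need not be polynomials. For a connected Lie group $G$, take the infinitesimal generators of its finite dimensional unitary representations $\pi$ as shifts. Every self-adjoint $h\in L^1(G)$ then gives a filter $\pi(h)$.

**Definition 2 (Lossless Realization).** A *lossless system* consists of a vector $b\in\mathbb C^n$ and Hermitian $n\times n$ matrices $H,J_1,\dots,J_m$ such that
$$\Big\|\sum_iJ_i\otimes E_i\Big\|\le\max_i\|E_i\|\tag{1}$$
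for all matrices $E_1,\dots,E_m$ of a common size. Write
$$M(S)=H\otimes I-\sum_iJ_i\otimes S_i,\qquad B=b\otimes I.$$
The system *realizes* $f$ on $\Omega$ with *energy* $\mathcal E$ if for each $S\in\Omega$ there is $V:\mathcal M\to\mathbb C^n\otimes\mathcal M$ with
$$M(S)V=B,\qquad f(S)=B^*V,\qquad \|V\|^2\le\mathcal E.\tag{2}$$

Property (2) passes from $\Omega$ to $[\Omega]$. The terminology refers to the equation $\dot{\mathbf z}=-\mathrm i(M(S)\mathbf z-B\mathbf x)$, which conserves $\|\mathbf z\|^2$ when the input is zero. The vector $V\mathbf x$ is an equilibrium for the input $\mathbf x$.

An AlgNN with $d$ layers maps $\mathbf x_0$ to $\mathbf x_d$ through
$$\mathbf x_\ell=\sigma_\ell\big(f_\ell(S^{(\ell)})\mathbf x_{\ell-1}\big).\tag{3}$$
As in [1], the map $\sigma_\ell$ combines nonlinearity and pooling, is $C_\ell$-Lipschitz, and satisfies $\sigma_\ell(0)=0$.

## III. Perturbations

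For two models on the same space, let $\|\tilde S-S\|=\max_i\|\tilde S_i-S_i\|$. For the perturbations $\tilde S_i=S_i+T_{0,i}+T_{1,i}S_i$ of [1], this is at most $\max_i(\|T_{0,i}\|+\|T_{1,i}\|\|S_i\|)$.

**Definition 3 (Stability Constant).** We denote by $L(f;\Omega)$ the least $L\in[0,\infty]$ such that
$$\|f(\tilde S)-f(S)\|\le L\|\tilde S-S\|\tag{4}$$
for all $S,\tilde S\in[\Omega]$ acting on the same space.

For $F\subset\mathbb R^m$, the number $L(f;F)$ is the operator Lipschitz constant of $f$ on $F$. For a single model, $L(f;\{S\})$ tests only changes of basis in copies of $S$, and depends only on the matrices $S$ and $f(S)$. We use the following standard reformulation [6].

**Proposition 1.** *The following are equivalent.*

1. *$L(f;\Omega)\le L$.*
2. *$\|[f(S),X]\|\le L\max_i\|[S_i,X]\|$ for all $S\in[\Omega]$ and all Hermitian $X$.*
3. *$\|f(\tilde S)X-Xf(S)\|\le L\max_i\|\tilde S_iX-XS_i\|$ for all $S,\tilde S\in[\Omega]$ and all operators $X$ between their spaces.*

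*Proof.* To get 2 from 1, compare $S$ with $e^{-\mathrm itX}Se^{\mathrm itX}$ and let $t\to0$. To get 3 from 2, use $\tilde S\oplus S$ and the Hermitian matrix $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. To get 1 from 3, take $X=I$. ∎

The first step uses only small perturbations and is unaffected by a second order remainder. Hence no first order stability bound on $[\Omega]$ can have a constant below $L(f;\Omega)$.

## IV. Stability Theorems

### A. Stability of Filters in Arbitrary Algebras

**Theorem 1.** *A filter with a lossless realization of energy $\mathcal E$ on $\Omega$ satisfies $L(f;\Omega)\le\mathcal E$. If $\Omega$ is finite, then*
$$L(f;\Omega)=\inf\{\mathcal E:\ f\text{ has a lossless realization on }\Omega\text{ with energy }\mathcal E\}.$$

*Proof.* See Section V-A.

This also describes infinite families, because $L(f;\Omega)$ is the supremum of the constants of finite subfamilies.

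Perturbed shifts need not satisfy the relations of the algebra. For instance, they may cease to commute. Different formulas for the same filter then give different outputs. The next theorem identifies formulas that lose nothing. We call $(S,\tilde S)$ an *$\varepsilon$-pair* if $S\in[\Omega]$ and $\tilde S$ is any model with $\|\tilde S-S\|\le\varepsilon$.

**Theorem 2.** *Let $L=L(f;\Omega)<\infty$ and $\varepsilon>0$.*

*(a) Given a lossless realization on $\Omega$ with energy $\mathcal E$, the damped filter*
$$q_\varepsilon(\tilde S)=B^*M(\tilde S)\big(M(\tilde S)^2+\varepsilon^2\big)^{-1}B$$
*satisfies $\|q_\varepsilon(\tilde S)-f(S)\|\le\mathcal E\varepsilon$ for all $\varepsilon$-pairs.*

*(b) Suppose that all shifts in $\Omega$ have norm at most $R$. For every $K\ge0$ there is a self-adjoint polynomial $p$ of degree at most $K$ in non commuting variables such that, for all $\varepsilon$-pairs,*
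$$\|p(\tilde S)-f(S)\|\le L\Big(\varepsilon+\frac{4(R+\varepsilon)}{K+1}\Big).\tag{5}$$

*(c) Suppose that for every sufficiently small $\varepsilon$ some map $q$ satisfies $\|q(\tilde S)-f(S)\|\le C\varepsilon$ for all $\varepsilon$-pairs. Then $C\ge L$.*

*Proof.* See Section V-B.

**Remark 1.** One filter can serve all tolerances below a given $\varepsilon_0$. Let $\varepsilon_k=2^{-k}\varepsilon_0$, let $\chi_k$ clip eigenvalues to $[-\frac32\mathcal E\varepsilon_k,\frac32\mathcal E\varepsilon_k]$, and put
$$q=q_{\varepsilon_0}+\sum_{k\ge0}\chi_k(q_{\varepsilon_{k+1}}-q_{\varepsilon_k}).$$
If $\|\tilde S-S\|\le\varepsilon_j$, then by (a) no term with $k<j$ is clipped. The other terms have total norm at most $3\mathcal E\varepsilon_j$. Hence $q=f$ on $[\Omega]$, and $\|q(\tilde S)-q(S)\|\le8\mathcal E\|\tilde S-S\|$ for all $\varepsilon_0$-pairs.

### B. Extension of Stable Filters in Commutative Algebras

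We now state the main result.

**Theorem 3.** *Let $m\ge1$, let $F\subset\mathbb R^m$ be any nonempty set, and let $f:F\to\mathbb R$ satisfy $L(f;F)<\infty$. There is $g:\mathbb R^m\to\mathbb R$ with $g|_F=f$ such that*
$$\|g(\tilde S)-g(S)\|\le24\,L(f;F)\,\|\tilde S-S\|\tag{6}$$
*for any two commuting tuples $S$ and $\tilde S$ of Hermitian matrices of the same size.*

*Proof.* See Section V-C.

Only the entries within each tuple must commute. Nothing is assumed about the relative position of the eigenvectors of $S$ and $\tilde S$.

**Remark 2.** The bound (6) also holds for commuting tuples of bounded self-adjoint operators on any Hilbert space, which includes time signals and graphons. Indeed, statement 3 of Proposition 1 passes to tuples with finite spectrum by restriction to finite dimensional invariant subspaces. It then passes to all bounded tuples by rounding their spectra, since $g$ is continuous.

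**Remark 3.** If $F$ is finite, lies in a cube $\mathcal Q$, and $\eta>0$, there is a polynomial $p$ with $p|_F=f$ and $L(p;\mathcal Q)\le24L(f;F)+\eta$. Convolving $g$ with a narrow Gaussian does not raise its constant and gives an entire function. Its Taylor series converges in the seminorm $L(\cdot\,;\mathcal Q)$, because a monomial of degree $k$ has constant at most $kR^{k-1}$ on $[-R,R]^m$. Fixed Lagrange polynomials correct the small remaining errors on $F$.

Prescribing the response at finitely many frequencies is a way of prescribing discriminability. Theorem 3 determines its cost in stability.

**Corollary 1.** *Let $F\subset\mathbb R^m$ be finite and $f:F\to\mathbb R$. Let $t_*$ be the least $t$ for which there are positive semidefinite matrices $P_i^+,P_i^-$, indexed by $F$, with*
$$f(\lambda)-f(\lambda')=\sum_i(\lambda_i-\lambda_i')(P_i^+-P_i^-)_{\lambda\lambda'},\qquad \sum_i(P_i^++P_i^-)_{\lambda\lambda}\le t$$
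*for all $\lambda,\lambda'\in F$. Then*
$$t_*\le\inf\{L(g;\mathbb R^m):g|_F=f\}\le24\,t_*.$$

*Proof.* See Section V-C.

### C. Failure of Extension in Non Commutative Algebras

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every $N\ge3$ there are models $S,S'$ with two generators on $\mathbb C^N$ and a polynomial filter $f$ with $L(f;\{S\})>0$, such that every filter $g$ on $\{S,S'\}$ with $g(S)=f(S)$ satisfies*
$$L(g;\{S,S'\})\ge c_0\,(\log N)\,L(f;\{S\}).$$

*Proof.* See Section V-D.

### D. Stability of Algebraic Neural Networks

**Corollary 2.** *Consider the AlgNN (3), and let $L_\ell=L(f_\ell;\{S^{(\ell)}\})$ and $G_\ell=\|f_\ell(S^{(\ell)})\|$. Its filters have implementations such that any perturbation of the shifts of size at most $\varepsilon$ gives an output $\tilde{\mathbf x}_d$ with*
$$\|\tilde{\mathbf x}_d-\mathbf x_d\|\le\Big(\prod_\ell C_\ell\Big)\Big(\prod_\ell(G_\ell+\Delta_\ell)-\prod_\ell G_\ell\Big)\|\mathbf x_0\|.$$
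*For arbitrary algebras with shifts of norm at most $R$, polynomials of degree at most $K$ give $\Delta_\ell=L_\ell(\varepsilon+4(R+\varepsilon)/(K+1))$. If the original and perturbed tuples are commutative, frequency responses that do not depend on $\varepsilon$ give $\Delta_\ell=24L_\ell\varepsilon$.*

*Proof.* Use Theorem 2(b), or use Theorem 3 with $F$ the joint spectrum of $S^{(\ell)}$. In the second case $L(f_\ell;F)=L_\ell$ by Proposition 1, since every member of $[F]$ is a direct summand of a multiple of $S^{(\ell)}$. The errors $e_\ell=\|\tilde{\mathbf x}_\ell-\mathbf x_\ell\|$ satisfy
$$e_\ell\le C_\ell\big((G_\ell+\Delta_\ell)e_{\ell-1}+\Delta_\ell\|\mathbf x_{\ell-1}\|\big).$$
Since $\|\mathbf x_\ell\|\le C_\ell G_\ell\|\mathbf x_{\ell-1}\|$, induction gives the bound. ∎

## V. Proof of Theorems

### A. Proof of Theorem 1

If (2) holds, then $f(S)=B^*V=V^*B$, and
$$[f(S),X]=V^*\big((I\otimes X)M(S)-M(S)(I\otimes X)\big)V=V^*\Big(\sum_iJ_i\otimes[S_i,X]\Big)V.$$
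By (1) and Proposition 1, $L(f;\Omega)\le\mathcal E$.

For the converse, let $S$ be the direct sum of the members of $\Omega$, acting on $\mathbb C^N$. Let $\mathcal B$ be the unital algebra it generates, $A=f(S)\in\mathcal B$, and $L=L(f;\Omega)$. We may assume $L<\infty$.

*Step 1: Duality.* For $u,v\in\mathcal B$, let $u\wedge v$ denote the real linear functional $\Gamma\mapsto\operatorname{Im}\Gamma(u,v)$ on the space of Hermitian forms on $\mathcal B$. Let $\mathcal C$ be the convex cone generated by the pairs
$$\big(\pm(S_iv)\wedge v,\ v^*v\big),\qquad v\in\mathcal B,\quad 1\le i\le m.$$
The generators with $\operatorname{tr}v^*v=1$ have a compact convex hull that avoids zero, so $\mathcal C$ is closed.

We claim that $(A\wedge I,LI)\in\mathcal C$. Otherwise, separation gives a Hermitian form $\Gamma$ and a Hermitian $\varrho\in\mathcal B$ with
$$|\operatorname{Im}\Gamma(S_iv,v)|\le\operatorname{tr}(\varrho v^*v)\ \text{ for all }i,v,\qquad \operatorname{Im}\Gamma(A,I)>L\operatorname{tr}\varrho.\tag{7}$$
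The first inequality gives $\varrho\ge0$. After adding a small multiple of $I$, we may assume $\varrho>0$.

Give $\mathbb C^{N\times N}$ the Frobenius inner product. Left multiplication by $S$ is the direct sum of $N$ copies of $S$, and $\mathcal B\varrho^{1/2}$ is a reducing subspace. Define a Hermitian operator $X$ on this subspace by
$$\langle X(u\varrho^{1/2}),v\varrho^{1/2}\rangle=\Gamma(u,v),$$
and let $X$ vanish on its orthogonal complement. For Hermitian $T\in\mathcal B$,
$$\langle[X,T](v\varrho^{1/2}),v\varrho^{1/2}\rangle=2\mathrm i\operatorname{Im}\Gamma(Tv,v).$$
These commutators are skew-Hermitian, so (7) gives $\|[X,S_i]\|\le2$. Proposition 1 then gives $\|[X,A]\|\le2L$. Taking $T=A$ and $v=I$ contradicts (7).

The claim provides elements $v_k\in\mathcal B$, signs $\kappa_k$, and indices $i(k)$ with
$$A\wedge I=\sum_{k=1}^n\kappa_k\,(S_{i(k)}v_k)\wedge v_k,\qquad\sum_{k=1}^nv_k^*v_k=LI.\tag{8}$$

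*Step 2: The system.* Fix $\eta>0$. Append $v_{n+1}=v_{n+2}=\eta A$, with equal indices and opposite signs. This preserves the first identity in (8).

Let $V=\sum_ke_k\otimes v_k$ and $b^0=\eta^{-1}e_{n+1}$. Let $J_i^0$ be diagonal, with $k$th entry $\kappa_k$ if $i(k)=i$ and zero otherwise. These matrices satisfy (1), and
$$(b^0\otimes I)^*V=A,\qquad\|V\|^2\le L+2\eta^2\|A\|^2.$$
For a linear functional $\varphi$ on $\mathcal B$, applied to columns entry by entry, put
$$u_\varphi=\varphi(V),\qquad w_\varphi=\varphi\Big(\sum_i(J_i^0\otimes S_i)V+b^0\otimes I\Big).$$
Evaluating (8) at $\Gamma(u,v)=\varphi(u)\overline{\varphi(v)}$ gives
$$\operatorname{Im}\langle w_\varphi,u_\varphi\rangle=\operatorname{Im}\big(\varphi(A)\overline{\varphi(I)}+\varphi(I)\overline{\varphi(A)}\big)=0.$$
By polarization, $\langle w_\varphi,u_\psi\rangle=\langle u_\varphi,w_\psi\rangle$ for all $\varphi,\psi$. This number therefore depends only on $u_\varphi$ and $u_\psi$, and it defines a Hermitian form on the subspace $\mathcal D=\{u_\varphi\}\subset\mathbb C^{n+2}$. Hence there is a Hermitian $H$ on $\mathcal D$ with $Hu_\varphi=Pw_\varphi$, where $P$ is the orthogonal projection onto $\mathcal D$.

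Set $J_i=PJ_i^0|_{\mathcal D}$ and $b=Pb^0$. Compression preserves (1). Since functionals separate the points of $\mathcal B$, we obtain $V\in\mathcal D\otimes\mathcal B$, $M(S)V=B$, and $B^*V=A$. The entries of $V$ are block diagonal, so these identities restrict to each member of $\Omega$. Letting $\eta\to0$ completes the proof. ∎

### B. Proof of Theorem 2

*(a)* Write $M=M(S)$, $\tilde M=M(\tilde S)$, and $\phi(t)=t/(1+t^2)$. Put $T=\tilde M/\varepsilon$ and $E=(M-\tilde M)/\varepsilon$, so that $\|E\|\le1$ by (1). Since $B=MV$,
$$q_\varepsilon(\tilde S)-f(S)=\varepsilon V^*ZV,\qquad Z=(T+E)\phi(T)(T+E)-(T+E).$$
With $W=(I+T^2)^{-1/2}\big(I+T+(I-T)E\big)$, expanding both sides shows that
$$I-Z=\tfrac12(I-E^2)+\tfrac12W^*W\ge0.$$
Replacing $(T,E)$ by $(-T,-E)$ gives $I+Z\ge0$. Thus $\|Z\|\le1$.

*(b)* First fix one $\varepsilon$-pair and a number $\mathcal E>L$. Theorem 1 gives a realization on $\{S\}$ with energy $\mathcal E$. Let $V_\pm=(\tilde M\mp\mathrm i\varepsilon)^{-1}B$. From $B=MV$ and $M^2\le2(\tilde M^2+\varepsilon^2)$ we get $\|V_\pm\|^2\le2\mathcal E$. The operator $q=q_\varepsilon(\tilde S)$ is the average of $B^*V_+$ and $B^*V_-$, and the resolvent identity gives
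$$[B^*V_\pm,X]=V_\mp^*\Big(\sum_iJ_i\otimes[\tilde S_i,X]\Big)V_\pm.$$
Consequently, on any finite number of copies of the signal space,
$$\|[q,X]\|\le2\mathcal E\max_i\|[\tilde S_i,X]\|.\tag{9}$$

Let $\mathcal P_k$ be the span of the words of length at most $k$ in $\tilde S$, and let $\delta=\operatorname{dist}(q,\mathcal P_K)$. Suppose $\delta>0$. By the Hahn–Banach theorem and trace duality, there are unit vectors $\xi,\zeta$ in a finite multiple of the signal space with $\zeta\perp\mathcal P_K\xi$ and $\langle q\xi,\zeta\rangle=\delta$.

Let $X$ be the sum of the orthogonal projections onto $\mathcal H_k=\mathcal P_k\xi$ for $0\le k\le K$. Each $\tilde S_i$ is Hermitian and maps $\mathcal H_k$ into $\mathcal H_{k+1}$. It is therefore block tridiagonal with respect to
$$\mathcal H_0,\quad\mathcal H_1\ominus\mathcal H_0,\quad\dots,\quad\mathcal H_K\ominus\mathcal H_{K-1},\quad\mathcal H_K^\perp.$$
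On these spaces $X$ takes the values $K+1,K,\dots,1,0$. Thus $[\tilde S_i,X]$ is the difference of the two off-diagonals of $\tilde S_i$, and has norm at most $2(R+\varepsilon)$. As $X\xi=(K+1)\xi$ and $X\zeta=0$, (9) yields
$$(K+1)\delta=\langle[q,X]\xi,\zeta\rangle\le4\mathcal E(R+\varepsilon).$$
Combine this with (a) and let $\mathcal E\downarrow L$. The distance from $f(S)$ to $\mathcal P_K$ is attained, so some polynomial satisfies (5) for the fixed pair.

Direct sums give one polynomial for any finite collection of pairs. Now consider the polynomials of degree at most $K$ modulo those that vanish at every $\tilde S$ occurring in an $\varepsilon$-pair. This space is finite dimensional, so finitely many of the closed conditions (5) already define a compact set. The finite intersection property gives one polynomial for all pairs. Its self-adjoint part still satisfies (5).

*(c)* Let $S,S'\in[\Omega]$ be close and distinct. Take $\varepsilon=\|S-S'\|/2$ and $\tilde S=(S+S')/2$. The triangle inequality gives $\|f(S)-f(S')\|\le C\|S-S'\|$. The proof of Proposition 1 now gives $L\le C$. ∎

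### C. Proof of Theorem 3 and Corollary 1

We use the usual factorization bound for Schur multipliers in the following form. For matrices $J_i$ satisfying (1) and $\lambda,\lambda'\in\mathbb R^m$, write
$$D=\sum_i(\lambda_i-\lambda_i')J_i.$$
On a tensor product, $D$ acts on the first factor.

**Lemma 1.** *Let $u_\nu,w_\nu$ be finitely many bounded maps from a set $F'\subset\mathbb R^m$ to $\mathbb C^n\otimes\mathcal K$, where $\mathcal K$ is a Hilbert space. If $g(\lambda)-g(\lambda')=\sum_\nu\langle Du_\nu(\lambda),w_\nu(\lambda')\rangle$ on $F'\times F'$, then*
$$L(g;F')\le\sum_\nu\sup\|u_\nu\|\,\sup\|w_\nu\|.$$

*Proof.* Let $P_\lambda$ and $\tilde P_{\lambda'}$ be the joint spectral projections of $S,\tilde S\in[F']$. Put $U_\nu=\sum_\lambda u_\nu(\lambda)\otimes P_\lambda$ and $W_\nu=\sum_{\lambda'}w_\nu(\lambda')\otimes\tilde P_{\lambda'}$. Their norms are at most $\sup\|u_\nu\|$ and $\sup\|w_\nu\|$. Multiplying by $\tilde P_{\lambda'}$ on the left and $P_\lambda$ on the right verifies that
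$$g(S)-g(\tilde S)=\sum_\nu W_\nu^*\Big(\sum_iJ_i\otimes I\otimes(S_i-\tilde S_i)\Big)U_\nu.$$
Now apply (1). ∎

*Step 1: Reduction to finite sets.* Fix $\lambda^0\in F$. The functions $g$ with $g(\lambda^0)=f(\lambda^0)$ and $L(g;\mathbb R^m)\le24L(f;F)$ form a compact set for pointwise convergence. Indeed, one dimensional models bound each value $g(\lambda)$, and each instance of (4) involves finitely many values. By the finite intersection property, it suffices to treat finite $F$.

If $L(f;F)=0$, then $f$ is constant and there is nothing to prove. Otherwise, Theorem 1 gives a realization with energy $\mathcal E$ arbitrarily close to $L(f;F)$, and $b\ne0$. Divide $f$ by $\mathcal E$ and $b$ by $\sqrt{\mathcal E}$. It remains to show that a function realized with energy 1 has an extension with constant at most $2(1+2\sqrt{30})$, which is less than 24.

*Step 2: The extension.* The matrix $M(\lambda)=H-\sum_i\lambda_iJ_i$ is defined for every $\lambda\in\mathbb R^m$, but outside $F$ the stored energy may be infinite. At each frequency we add just enough damping to bring the energy down to a level $s$. We then average over $s$.

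Let $\mu_\lambda$ be the spectral measure of $M(\lambda)$ at the vector $b$, and define
$$Q_\lambda(y)=\int\frac{d\mu_\lambda(t)}{t^2+y^2},\qquad y\ge0.$$
This function decreases strictly and continuously from $Q_\lambda(0)\in(0,\infty]$ to zero. For $s\in[1,2]$, let $y=y_s(\lambda)$ be the least $y\ge0$ with $Q_\lambda(y)\le s$. With $M=M(\lambda)$, put
$$a=M(M^2+y^2)^{-1}b,\qquad c=y(M^2+y^2)^{-1}b.$$
If $y=0$, then $b\perp\ker M$, and we take the inverses on $(\ker M)^\perp$. In all cases,
$$Ma=b-yc,\qquad Mc=ya,\qquad\langle c,b\rangle=sy,\qquad\|a\|^2+\|c\|^2=Q_\lambda(y)\le s.\tag{10}$$
Moreover, $c\ne0$ exactly when $y>0$, and then $Q_\lambda(y)=s$. The vectors $a,c$ depend continuously on $s$. Define the real functions
$$g_s(\lambda)=\langle a,b\rangle,\qquad g(\lambda)=\int_1^2g_s(\lambda)\,ds.\tag{11}$$

Let $\lambda\in F$. By (2) there is $v$ with $Mv=b$, $\|v\|\le1$, and $\langle v,b\rangle=f(\lambda)$. Then $Q_\lambda(0)\le\|v\|^2\le1$, so $y=0$ for all $s$. It follows that $a-v\in\ker M$, and hence $g_s(\lambda)=f(\lambda)$. Thus $g$ extends $f$.

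*Step 3: An identity for increments.* Fix $s$, and let primes denote the quantities at a second point $\lambda'$. We have $D=M'-M$, so $\langle Du,v\rangle=\langle u,M'v\rangle-\langle Mu,v\rangle$. Substituting (10) gives
$$\begin{aligned}
\langle Da,a'\rangle&=g_s(\lambda)-g_s(\lambda')+y\langle c,a'\rangle-y'\langle a,c'\rangle,\\
\langle Dc,a'\rangle&=y\,(s-\langle a,a'\rangle)-y'\langle c,c'\rangle,\\
\langle Da,c'\rangle&=y\langle c,c'\rangle-y'(s-\langle a,a'\rangle),\\
\langle Dc,c'\rangle&=y'\langle c,a'\rangle-y\langle a,c'\rangle.
\end{aligned}\tag{12}$$
Multiply the last three equations by $\langle c,a'\rangle$, $\langle a,c'\rangle$, and $\langle c,c'\rangle$ respectively, and add them. The right sides sum to
$$(s-\langle a,a'\rangle)\big(y\langle c,a'\rangle-y'\langle a,c'\rangle\big).$$
This eliminates $y$ and $y'$ from the first equation. With $\alpha=a/\sqrt s$ and $\gamma=c/\sqrt s$, we obtain
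$$\frac{g_s(\lambda)-g_s(\lambda')}{s}=\langle D\alpha,\alpha'\rangle-\sum_{k\ge0}\langle\alpha,\alpha'\rangle^k\,\Theta,\tag{13}$$
where
$$\Theta=\langle D\gamma,\gamma'\rangle\langle\gamma,\gamma'\rangle+\langle D\gamma,\alpha'\rangle\langle\gamma,\alpha'\rangle+\langle D\alpha,\gamma'\rangle\langle\alpha,\gamma'\rangle.$$
If $\gamma$ or $\gamma'$ is nonzero, then $|\langle\alpha,\alpha'\rangle|<1$ and the geometric series converges. If both vanish, every term of the series is zero, and (13) is the first equation in (12).

*Step 4: Factorization.* Let $\mathcal F=\bigoplus_{k\ge0}(\mathbb C^n)^{\otimes k}$, and introduce the symmetrized tensors
$$\Sigma_k=\frac1{k+1}\sum_{j=0}^k\alpha^{\otimes j}\otimes\gamma\otimes\alpha^{\otimes(k-j)}.$$
They satisfy $\langle\Sigma_k,\alpha'^{\otimes(k+1)}\rangle=\langle\gamma,\alpha'\rangle\langle\alpha,\alpha'\rangle^k$. Define vectors in $\mathbb C^n\otimes\mathcal F$ by
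$$\begin{aligned}
z_\pm&=\alpha\oplus\bigoplus_{k\ge0}\big(\pm\gamma\otimes\gamma\otimes\alpha^{\otimes k}\big),\\
u&=\bigoplus_{k\ge0}(k+1)^{3/4}\,\gamma\otimes\Sigma_k,\\
w&=\bigoplus_{k\ge0}(k+1)^{-3/4}\,\alpha\otimes\alpha^{\otimes(k+1)}.
\end{aligned}$$
Then (13) becomes
$$g_s(\lambda)-g_s(\lambda')=s\big(\langle Dz_-,z_+'\rangle-\langle Du,w'\rangle-\langle Dw,u'\rangle\big).\tag{14}$$

We estimate these vectors. Since $\|\alpha\|\le1$, we have $\|w\|^2\le\sum_{k\ge1}k^{-3/2}<3$. If $\gamma=0$, then $u=0$ and $\|z_\pm\|\le1$.

Otherwise let $\theta=\|\gamma\|^2$, so that $\|\alpha\|^2=1-\theta$. Then
$$\|z_\pm\|^2=1-\theta+\theta^2\sum_{k\ge0}(1-\theta)^k=1.$$
Expanding the square that defines $\|\Sigma_k\|^2$ gives
$$\|\Sigma_k\|^2=\frac{\theta(1-\theta)^k+k\,|\langle\gamma,\alpha\rangle|^2(1-\theta)^{k-1}}{k+1},$$
where the second term is absent for $k=0$. By the Cauchy–Schwarz inequality,
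$$\sum_{k\ge0}(k+1)^{1/2}(1-\theta)^k\le(\theta^{-1}\cdot\theta^{-2})^{1/2},\qquad\sum_{k\ge1}k(k+1)^{1/2}(1-\theta)^{k-1}\le(\theta^{-2}\cdot2\theta^{-3})^{1/2}.$$
Using also $|\langle\gamma,\alpha\rangle|\le\theta^{1/2}$, we conclude that
$$\|u\|^2\le\theta^{1/2}+\sqrt2\,\frac{|\langle\gamma,\alpha\rangle|^2}{\theta^{3/2}}\le1+\sqrt2\,\frac{|\langle c,a\rangle|}{\|c\|^2}.\tag{15}$$

*Step 5: Averaging.* The last quotient in (15) is not bounded, but its average over $s$ is. Fix $\lambda$ and write $y_*=y_2(\lambda)$. On the interval of levels $s\in[1,2]$ where $y>0$, we have $s=Q_\lambda(y)$ and $y\ge y_*$. There,
$$\Big|\frac{ds}{dy}\Big|=\frac{2\|c\|^2}{y},\qquad\langle c,a\rangle=y\int\frac{t\,d\mu_\lambda(t)}{(t^2+y^2)^2}.$$
Changing variables from $s$ to $y$ gives
$$\begin{aligned}
\int_{\{s:\,y>0\}}\frac{|\langle c,a\rangle|}{\|c\|^2}\,ds
&\le2\int_{y_*}^\infty\!\!\int\frac{|t|\,d\mu_\lambda(t)}{(t^2+y^2)^2}\,dy\\
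&\le2\int\frac1{t^2+y_*^2}\Big(\int_0^\infty\frac{|t|\,dy}{t^2+y^2}\Big)d\mu_\lambda(t)\\
&\le\pi Q_\lambda(y_*)\le2\pi.
\end{aligned}\tag{16}$$
Hence $\int_1^2\|u\|^2ds\le1+2\sqrt2\pi<10$ for every $\lambda$.

Integrate (14) over $s$ and apply Lemma 1 with $\mathcal K=L^2([1,2];\mathcal F)$. Since $s\le2$,
$$L(g;\mathbb R^m)\le2\big(1+2\sqrt{10}\sqrt3\big)<24.$$
This proves Theorem 3. ∎

*Proof of Corollary 1.* By Theorem 3, it suffices to show that $t_*=L(f;F)$. For the family $F$, the algebra $\mathcal B$ consists of the functions on $F$. The first identity in (8) then reads
$$f(\lambda)-f(\lambda')=\sum_k\kappa_k(\lambda_{i(k)}-\lambda'_{i(k)})\,v_k(\lambda)\overline{v_k(\lambda')}.$$
Grouping terms by index and sign gives a feasible point with $t=L(f;F)$. Conversely, decomposing feasible matrices $P_i^\pm$ into rank one terms gives an identity of this form with $\sum_k|v_k(\lambda)|^2\le t$. Lemma 1, with diagonal matrices $J_i$, gives $L(f;F)\le t$. ∎

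### D. Proof of Theorem 4

Let $n=N-1$ and index coordinates by $0,\dots,n$. Put $y_0=0$, $y_j=(4N^2)^j$ for $j\ge1$, and $Y=\operatorname{diag}(y_j)$. Let $E$ have zero diagonal and entries $E_{jk}=\mathrm i/(j-k)$ otherwise. It is Hermitian, and $\|E\|\le\pi$ by Hilbert's inequality. Define
$$S_1=2N^2\operatorname{diag}(0,1,\dots,n),\qquad(S_2)_{jk}=\frac{E_{jk}}{y_j+y_k}\ \ (j\ne k),\qquad(S_2)_{jj}=0.$$
Let $S=(S_1,S_2)$ and $S'=(S_1,-S_2)$, and put
$$A=\xi e_0^*+e_0\xi^*,\qquad\xi=n^{-1/2}\sum_{j=1}^ny_j^{-1}e_j.$$
The matrix $S_1$ has simple spectrum and all off-diagonal entries of $S_2$ are nonzero, so $S$ generates all $N\times N$ matrices. Thus $A=f(S)$ for a self-adjoint polynomial $f$. Since $A$ is not scalar, $L(f;\{S\})>0$.

*Lower bound for extensions.* We have $S_1'Y-YS_1=0$ and $S_2'Y-YS_2=-E$. If $g(S)=A$, then $Ye_0=0$ gives
$$\big(g(S')Y-Yg(S)\big)e_0=-Y\xi,$$
which is a unit vector. By Proposition 1,
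$$L(g;\{S,S'\})\ge1/\pi.\tag{17}$$

*Upper bound on one model.* Work on any finite multiple of $S$. Let $X=(X_{jk})$ be a Hermitian block matrix with $\|[S_i,X]\|\le1$ for $i=1,2$. Subtracting $I\otimes X_{00}$ changes neither these commutators nor $[A,X]$, so we assume $X_{00}=0$.

Split $X=X^{\mathrm d}+X^{\mathrm o}$ into its block diagonal and off-diagonal parts. The commutator with $S_1$ gives $\|X_{jk}\|\le1/(2N^2)$ for $j\ne k$, so $\|X^{\mathrm o}\|\le1/(2N)$. As $\|S_2\|\le N$ and $\|A\|\le1$,
$$\|[X^{\mathrm d},S_2]\|\le2,\qquad\|[X^{\mathrm o},A]\|\le1/N.$$

Write $X_{jj}=y_jZ_j$, with $Z_0=0$. For $j\ne k$,
$$[X^{\mathrm d},S_2]_{jk}=\frac{\mathrm i}{j-k}\cdot\frac{y_jZ_j-y_kZ_k}{y_j+y_k}.$$
The block $(j,0)$ shows that $\|Z_j\|\le2n$. Let $W$ have zero diagonal and blocks $W_{jk}=Z_{\max(j,k)}/|j-k|$ otherwise. Each block of $[X^{\mathrm d},S_2]-\mathrm iW$ has norm at most $4n/(4N^2)\le1/N$. Hence $\|W\|\le3$, and the block $(j,j-1)$ gives $\|Z_j\|\le3$.

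For a unit vector $\zeta$, put $z_j=Z_j\zeta$ and $r^2=\sum_j\|z_j\|^2$. With $h_j=\sum_{l=1}^j1/l$, the $j$th component of $W(\zeta,\dots,\zeta)$ is
$$h_jz_j+\sum_{k>j}\frac{z_k}{k-j}.$$
The Fourier series $\sum_{l\ge1}l^{-1}\cos l\omega=-\log|2\sin(\omega/2)|$ is bounded below by $-\log2$. Integrating it against $\|\sum_jz_je^{\mathrm ij\omega}\|^2$ gives
$$\operatorname{Re}\sum_{k>j}\frac{\langle z_k,z_j\rangle}{k-j}\ge-r^2\log2.$$
Pairing $W(\zeta,\dots,\zeta)$ with $(z_0,\dots,z_n)$ therefore yields
$$\sum_{j=1}^n(h_j-\log2)\|z_j\|^2\le3\sqrt N\,r.$$
All coefficients on the left are positive, and those with $j>2\sqrt n$ exceed $\frac12\log n$. The remaining indices contribute at most $18\sqrt n$ to $r^2$. Thus $r^2\le18\sqrt n+6\sqrt N\,r/\log n$, which implies
$$r\le\frac{6\sqrt N}{\log n}+\sqrt{18}\,n^{1/4}.$$

Finally, $[X^{\mathrm d},A]$ consists of the block column $n^{-1/2}(Z_j)_{j\ge1}$ and the negative of its adjoint. Its norm is $\sup_\zeta r/\sqrt n$. By Proposition 1,
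$$L(f;\{S\})\le\frac{6\sqrt{N/n}}{\log n}+\frac{\sqrt{18}}{n^{1/4}}+\frac1N\le\frac{C}{\log N}$$
for an absolute constant $C$. Together with (17), this proves the theorem. ∎

## VI. Discussion

The average in (11) cannot be omitted. Take $f(\lambda)=1/\lambda$ on $\{|\lambda|\ge1\}$, which is realized with energy 1 by $M(\lambda)=\lambda$ and $b=1$. Then $g_s(\lambda)$ equals $s\lambda$ for $|\lambda|\le s^{-1/2}$ and $1/\lambda$ elsewhere. Every $g_s$ has corners, so none is operator Lipschitz [10], although their average is.

The same example shows that 24 cannot be replaced by 1, in contrast with McShane's theorem. The only extension of $f$ with ordinary Lipschitz constant 1 is $g_1$. We have not tried to optimize the constant.

Theorem 2(b) shows that stability forces locality in every algebra. With shifts of norm at most 1, a filter with constant $L$ is within $O(L/K)$ of a convolution of order $K$. The implied constant depends neither on the number of generators nor on the dimension. Thus, a separation that convolutions of order $K$ cannot achieve even approximately requires a stability constant at least of order $K$. This is a form of the tradeoff in [1] that needs no scalar frequencies.

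Theorem 4 is consistent with Theorem 2 and Remark 1. Those results compare a perturbed model with a nominal model in $[\Omega]$. An extension must also be stable at models such as $S\oplus S'$, which contain a nominal part and a part that is not nominal. Theorem 3 shows that commutative algebras meet this stronger requirement at constant cost.

## VII. Conclusions

We identified the stability constant of an algebraic filter with the energy of its lossless realizations. This describes the stable filters of non commutative and non polynomial algebras on finite dimensional models, and it gives implementations with optimal robustness. For commutative algebras, we proved that every stable filter on any set of frequencies extends to a universally stable one, with an absolute constant. For non commutative algebras, we proved that the corresponding statement is false.

Three questions remain. We do not know whether the loss $\log N$ in Theorem 4 is the largest possible. Theorems 1 and 2 have not been proved for infinite dimensional non commutative models. Finally, our bounds use the operator norm of the perturbation, so they do not cover the unbounded perturbations generated by the diffeomorphisms in [2].
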